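# A Sharp Trade-off Between Smoothness and Contraction in Orientation Observers for Pose-Inertial Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A pose-inertial fuser is expected to give a smooth orientation estimate, to be contracting, and to avoid unwinding. This work determines how far these goals can be combined in the presence of noise or randomization. Smoothness is measured by the $s$-th moment of the correction rate, with $1<s\le\infty$. Contraction is measured by the $p$-th moment, $1<p<\infty$, of the distance between two runs that share all data and random numbers but start from arbitrary different estimates. An observer that ignores the sign of its initial quaternion can have both properties if and only if $1/p+1/s>1$. If unwinding is allowed, the condition becomes $3/p+1/s>1$. Both thresholds follow from a trade-off between correction rate, settling time, overshoot, and resolution that is sharp up to constants depending on $p$ and $s$. The lower bound allows arbitrary memory, discontinuities, and noise. The matching observer uses internal random numbers, and it converges to the true orientation given exact measurements and a convergent gyroscope bias estimate.

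## I. INTRODUCTION

A common navigation architecture passes the pose from an odometry algorithm to a second estimator, which combines it with an IMU for use in control. Lopez [1] designs this second stage with contraction theory [2] and stresses three properties of its orientation observer: the estimate is smooth, the error dynamics are contracting, and a sign function prevents unwinding. That paper also points out that contracting systems admit mean-square bounds under noise, and leaves the stochastic analysis open. This article asks how much of the combination any observer can deliver, when contraction has its usual meaning that any two runs approach each other in proportion to their initial distance.

The difficulty is the topology of $\mathbb{SO}(3)$, which excludes continuous global stabilization [3] and smooth global contraction [4]. The closest earlier work is by Elworthy and Rosenberg [5] and Li [6]. They show that noise does not help a smooth stochastic flow: if its derivative decays in the mean, uniformly over a compact manifold, then the manifold is simply connected. Their argument carries a loop along the flow, so it needs continuity in both time and initial state. Globally convergent designs give up this continuity through a sign function [1], hysteresis [7], or resets [8], or they leave the group [9], after which a rotation must be recovered by a singular projection. These results therefore neither rule out such designs nor say what they must give up in return.

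The main contribution is the exact order of this exchange. Let $V$ bound the $L^s$ norm of the correction rate and let $T$ be the settling time. Let $M$ bound the $L^p$ amplification of initial offsets, where offsets smaller than a resolution $\delta$ count as $\delta$. Then every observer that can be started at any orientation satisfies

$$
VT\;\ge\;c\Big(1+\frac{\Lambda(\delta)}{M^{r}}\Big),\qquad r=p\Big(1-\frac1s\Big),\qquad \Lambda(\delta)=\int_\delta^1\rho^{\,k-r-1}\,d\rho. \tag{1}
$$

Here $k=1$ if the sign of the initial quaternion is ignored, and $k=3$ otherwise. A randomized observer attains (1) up to a constant for every $M$ above a constant. In particular, without unwinding no observer is both smooth and contracting in mean square, and the defect is exactly logarithmic in $\delta$. On the other hand, every finite moment of contraction is attainable on $\mathbb{SO}(3)$ with almost surely continuous estimates, provided $s$ is close enough to one. The barrier of [5], [6] thus does not extend beyond flows.

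The proofs adapt several ideas from analysis. These are the balance of exponents in Kolmogorov's continuity criterion, averaging over shifted grids [10], the logarithmic cost of a vortex [11], and random displacement of a singular set [12].

*Notation:* We write $G_1=\mathbb{SO}(3)$ and $G_3=\mathbb S^3$. Both groups have identity $1$ and a bi-invariant distance $d$, scaled so that a small rotation has length equal to its angle. The rotation represented by $x\in G_k$ is $R(x)$. The $L^p$ norm of a random variable is $\|\cdot\|_p$, and $\mathbb E[X;A]$ is the expectation of $X$ on the event $A$. Throughout, $1<p<\infty$, $1<s\le\infty$, $0\le\delta\le\frac12$, and $1/\infty=0$. Positive constants $c$ and $C$ depend at most on $p$ and $s$ and may change from line to line. Geometric facts (G1)–(G4) are in the Appendix.

## II. PROBLEM FORMULATION & BACKGROUND

Let $q$ be the true quaternion and $\omega_m$ the gyroscope reading, which has bias $b$. With $\hat q$ kept at unit norm and $q_e=\hat q^*\otimes q=(q_e^\circ,\vec q_e)$, the observer of [1] is

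$$
\dot{\hat q}=\tfrac12\,\hat q\otimes\begin{bmatrix}0\\ \omega_m-\hat b+2c_1\,\mathrm{sgn}(q_e^\circ)\,\vec q_e\end{bmatrix},\qquad \dot{\hat b}=-c_2\,q_e^\circ\,\vec q_e . \tag{2}
$$

Its rotation estimate is unchanged if $\hat q(0)$ is negated. We want a limit that applies to every modification of (2), so we assume no internal structure.

**Definition 1.** An *observer on $G_k$* is a family of random rotations $\hat R(t;x)$, for $t\ge0$ and $x\in G_k$, defined on one probability space and satisfying $\hat R(0;x)=R(x)$.

Here $x$ is the initial estimate. The probability space carries the motion, the sensor noise, and any internal random numbers, and these are shared by all runs. Other internal states are arbitrary and may depend on $x$. A quaternion observer that ignores the sign of $\hat q(0)$ is an observer on $G_1$. An observer on $G_3$ may distinguish $x$ from $-x$, and so may unwind.

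The motion of the vehicle should not count against smoothness. Let $Q(t)$, with $Q(0)=1$, be any random rotation that is common to all runs, such as the integrated gyroscope signal. Put $u(t,x)=\hat R(t;x)Q(t)^{-1}$. The speed of $u$ is then the rate at which the observer corrects dead reckoning.

**Definition 2.** The observer has *slew rate at most $V$* on an interval if, for all $t,t'$ in that interval and all $x$,

$$
\big\|d\big(u(t,x),u(t',x)\big)\big\|_s\le V|t-t'|. \tag{3}
$$

Its *amplification at resolution $\delta$* is

$$
L_\delta(t)=\sup_{x\ne x'}\frac{\big\|d\big(\hat R(t;x),\hat R(t;x')\big)\big\|_p}{\max\{d(x,x'),\delta\}}. \tag{4}
$$

It is *$s$-smooth* if it has finite slew rate on every bounded interval. It is *$p$-contracting* if $L_0(t)\le Me^{-\lambda t}$ for all $t$, for some finite $M$ and some $\lambda>0$.

The case $p=2$ is contraction in mean square under common noise, as in [13]. By bi-invariance, $\hat R$ may be replaced by $u$ in (4).

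## III. SMOOTHNESS VERSUS CONTRACTION

### A. Overview

Runs started along a full turn form a loop that cannot be shrunk continuously. If the observer forgets its initial estimate, this loop must tear. Either two neighboring runs separate or one run moves abruptly. This section first shows that a tear is visible at every scale and adds up the costs. It then constructs an observer that pays no more than this sum, by placing the tear at a random location and time.

### B. Lower Bound

Let $\mathbb T^k=\mathbb R^k/\mathbb Z^k$, and fix a Lipschitz map $f:\mathbb T^k\to G_k$ as follows. For $k=1$, it is a full turn about one axis. For $k=3$, it has degree one: a ball is mapped radially onto $\mathbb S^3$ and the rest of the torus is sent to a point. Put $F=R\circ f$.

Every Lipschitz map $H:\mathbb T^k\to\mathbb{SO}(3)$ homotopic to $F$ satisfies

$$
\int_{\mathbb T^k}\|\nabla H\|^k\ge c_0 \tag{5}
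$$

for an absolute constant $c_0>0$. Indeed, for $k=1$ it is a noncontractible loop, so its length is at least $2\pi$. For $k=3$ it has degree two, so it is onto, and the area formula gives (5).

Consider a grid $\Gamma\subset\mathbb T^k$ of step $\rho$ and a map $v:\{0,\dots,l\}\times\Gamma\to\mathbb{SO}(3)$. *Space edges* join neighbors on the same level, and *time edges* join the same point on consecutive levels. The *length* of an edge is the distance between the values of $v$ at its ends.

**Lemma 1.** *There are absolute constants $\eta>0$ and $\rho_0>0$, the latter a negative power of two, with the following property. Suppose that $\rho\le\rho_0$, that $v(0,\cdot)=F$ on $\Gamma$, and that the $k$-th powers of the lengths of the space edges on level $l$ sum to at most $\eta^k$. Then some time edge, or some space edge on a level strictly between $0$ and $l$, is longer than $\eta$.*

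*Proof.* The nearest-point projection $\Pi$ onto $\mathbb{SO}(3)$ is smooth, with bounded derivative, on a neighborhood of $\mathbb{SO}(3)$ in $\mathbb R^{3\times3}$. Take $\eta$ small, and then take $\rho_0$ with $\rho_0\,\mathrm{Lip}(F)\le\eta$. All constants in this proof are absolute.

If the conclusion fails, then every edge has length at most $\eta$. Interpolate $v$ multilinearly in $\mathbb R^{3\times3}$ on each cell. The interpolant stays within $C\eta$ of $\mathbb{SO}(3)$, so its projection by $\Pi$ is a homotopy from level $0$ to level $l$. On level $0$ the interpolant is within $C\eta$ of $F$, so projecting the straight-line homotopy connects it to $F$.

The projected map $H$ on level $l$ is therefore homotopic to $F$. On each cell of that level, $\|\nabla H\|$ is at most $C/\rho$ times the length of the longest edge. Hence $\int\|\nabla H\|^k\le C\eta^k$, which contradicts (5) for small $\eta$. ∎

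The next theorem applies Lemma 1 at all scales at once.

**Theorem 1.** *There is an absolute constant $\varepsilon_0\in(0,\frac12]$ with the following property. Suppose that an observer on $G_k$ has slew rate at most $V$ on $[0,T]$, that $L_\delta(t)\le M$ on $[0,T]$, and that $L_\delta(T)\le\varepsilon_0$. Then (1) holds. In particular, $V$ and $M$ cannot both be finite if $\delta=0$ and $r\ge k$.*

*Proof.* Take $x,x'$ with $d(x,x')=d(R(x),R(x'))=\pi$. At time zero this pair shows that $M\ge1$. The triangle inequality and an expectation give $\pi\le2VT+\varepsilon_0\pi$, so $VT\ge\pi/4$.

It remains to prove $VTM^r\ge c\Lambda(\delta)$. This already follows if $r<k$ or $\delta>\rho_0/2$, because then $\Lambda(\delta)\le C$. The case $\delta=0$ follows from the case $\delta>0$, because $L_\delta\le L_0$. We may thus assume that $p\ge r\ge k$ and $0<\delta\le\rho_0/2$.

*Step 1: a fine grid.* Let $n$ be the power of two with $\delta\le1/n<2\delta$. Let $h_0=T/N$, where the integer $N$ is fixed in Step 3. Define $v(t,z)=u(t,f(z))$ for $0\le t\le T$, and extend $v$ to be constant in time before $0$ and after $T$.

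The fine grid has steps $h_0$ in time and $1/n$ in space. It has $kn^kN$ space edges with $0\le t<T$, and $n^kN$ time edges inside $[0,T]$. The *slope* of an edge is its length divided by its step. Let $X$ be the slope of a uniformly chosen one of these space edges, and $Y$ the slope of a uniformly chosen one of these time edges. By (3) and (4),

$$
\|X\|_p\le CM,\qquad \|Y\|_s\le V. \tag{6}
$$

*Step 2: one coarse scale.* Let $\rho\in[1/n,\rho_0]$ be a power of two, and let $h$ be a positive multiple of $h_0$. Choose a subgrid with steps $h$ and $\rho$, shifted uniformly at random within the fine grid and independently of the observer. Keep its levels from the last one at or before $0$ to the first one at or after $T$.

Since $p\ge k$ and $\rho\ge\delta$, the sum of $k$-th powers on the final level has expectation at most

$$
k\rho^{-k}\big(\varepsilon_0\max\{\rho\,\mathrm{Lip}(f),\delta\}\big)^k .
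$$

For a small absolute $\varepsilon_0$ this is at most $\eta^k/2$. By Markov's inequality, Lemma 1 supplies a coarse edge longer than $\eta$ with probability at least $\frac12$.

Call a fine space edge *steep* if its slope exceeds $\eta/(2\rho)$, and a fine time edge *steep* if its slope exceeds $\eta/(2h)$. Along any coarse edge, the fine edges that are not steep have total length at most $\eta/2$. The steep fine edges that lie on coarse edges and were counted in Step 1 therefore have expected total length at least $\eta/4$.

A given fine space edge lies on a coarse edge with probability $(\rho n)^{1-k}h_0/h$. For a fine time edge the probability is $(\rho n)^{-k}$. Counting edges gives

$$
\frac\eta4\;\le\;T\rho^{-k}\left(\frac{k\rho}{h}\,\mathbb E\Big[X;\,X>\frac{\eta}{2\rho}\Big]+\mathbb E\Big[Y;\,Y>\frac{\eta}{2h}\Big]\right). \tag{7}
$$

*Step 3: the sum over scales.* Put $\theta=\eta M^{p/s}/(4V)$, and fix $N$ so large that $h_0\le\theta n^{-p/s}$. For each $\rho$, choose $h$ in $[\theta\rho^{p/s},2\theta\rho^{p/s}]$. Multiply (7) by $\rho^{k-r}$ and sum over the powers of two in $[1/n,\rho_0]$. The left side is at least $c\Lambda(\delta)$.

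Because $r+p/s=p>1$, a geometric sum and (6) bound the first term on the right by

$$
\frac{CT}{\theta}\,\mathbb E\Big[X\sum_{\rho>\eta/(2X)}\rho^{1-p}\Big]\le\frac{CT}{\theta}\,\mathbb E X^p\le CVTM^r .
$$

If $s=\infty$, then $\eta/(2h)\ge V$ and the second term vanishes. If $s<\infty$, then $Y>\eta/(2h)$ implies $\rho^{p/s}>V/(M^{p/s}Y)$. Since $r=(s-1)p/s$, the sum of $\rho^{-r}$ over these scales is at most $CM^r(Y/V)^{s-1}$. The second term is thus at most

$$
CTM^rV^{1-s}\,\mathbb EY^s\le CVTM^r .
$$

Hence $c\Lambda(\delta)\le VTM^r$. ∎

**Remark 1.** Let $Q$ integrate the raw gyroscope signal. Then (2) has correction rate at most $2c_1+|\hat b(0)|+c_2t/2$, whatever the sensor noise. By Theorem 1, it is not $p$-contracting for any $p>1$. Neither is any hysteretic or randomized variant that ignores the initial sign and keeps a bounded correction rate. This does not contradict convergence to the true orientation. The contraction statement in [1, Theorem 2] concerns $\vec q_e$, which does not separate the rotations $(q_e^\circ,\vec q_e)$ and $(-q_e^\circ,\vec q_e)$.

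The obstruction is not only about initialization. With outliers, it also affects sliding-window estimators that have no initial estimate at all.

**Corollary 1.** *Let rotation measurements $Y_j$ arrive at fixed times, finitely many in each bounded interval. Suppose that the estimate at time $t$ is a measurable function of the $Y_j$ received in $[t-T,t)$ and of other data $\mathcal Z$, which also determine $Q$. Suppose that multiplying all $Y_j$ on the left by a rotation does the same to the estimate. Let the $Y_j$ be independent of each other and of $\mathcal Z$, with densities on $\mathbb{SO}(3)$ bounded above and away from zero.*

*If $1/p+1/s\le1$, the following cannot both hold on $[0,T]$ with finite $V$ and $M$:*

1. *the estimate satisfies the slew bound (3);*
2. *for every $j$ and every rotation $x$, replacing $Y_j$ by $xY_j$ moves the estimate by at most $M\,d(x,1)$ in $L^p$.*

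*Proof.* Suppose both hold. Let $\hat R(t;x)$ be the estimate when all measurements received in $[0,T)$ are multiplied by $x$.

Multiplying these finitely many measurements by any fixed rotations changes the law of the data by a uniformly bounded density. Both bounds therefore hold for the modified data, with larger constants. Changing the measurements one at a time shows that $\hat R(t;x)$ is Lipschitz in $x$ in $L^p$, uniformly on $[0,T]$.

Now consider $x\,\hat R(t;1)\,\hat R(t;x)^{-1}$. It equals $x$ at time $0$ and $1$ at time $T$. It has finite amplification, and it has finite slew rate with respect to $Q\equiv1$. This contradicts Theorem 1 with $k=1$ and $\delta=0$. ∎

### C. Matching Observer

The basic step is a randomized form of geodesic interpolation [14] from $x\in G_k$ to the identity. Let $\Theta$ be the diameter of $G_k$, so that $\Theta=\pi$ for $k=1$ and $\Theta=2\pi$ for $k=3$. The function

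$$
\Delta(x)=1-d(x,1)/\Theta
$$

is the normalized distance to the set where the shortest path to $1$ is not unique. All runs will arrive at one random deadline. The closer a run is to this set, the later it leaves.

Fix a Lipschitz function $\psi:G_k\to[0,1]$ that equals $1$ where $\Delta\le\frac14$ and $0$ where $\Delta\ge\frac12$. Draw $a$ uniformly from the ball of radius $\Theta/8$ in $\mathbb R^3$, and independently draw $\tau$ uniformly from $[T/2,T]$. For a parameter $K>0$, define

$$
g(x)=x\exp(\psi(x)a),\qquad w(\rho)=\frac T4\min\big\{\bar\rho^{\,k/s},\,K\bar\rho^{\,p/s}\big\},\qquad \bar\rho=\max\{\rho,\delta\}.
$$

The interpolation is

$$
U(t,x)=\begin{cases}x\exp\big(\tfrac{4t}{T}\psi(x)a\big), & 0\le t\le T/4,\\[4pt]
\exp\Big(\min\Big\{1,\dfrac{(\tau-t)_+}{w(\Delta(g(x)))}\Big\}\log g(x)\Big), & T/4\le t\le T.\end{cases} \tag{8}
$$

The two formulas agree at $T/4$, because $w\le T/4$ on $[0,1]$. For each $x$, the event $\Delta(g(x))=0$ has probability zero and is ignored. The path is absolutely continuous, with $U(0,x)=x$ and $U(T,x)=1$. Since $\psi$ vanishes within distance $\Theta/2$ of the identity, we also have $d(U(t,x),1)\le2d(x,1)$.

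**Lemma 2.** *If $\Lambda=\Lambda(\delta)$ is finite, then for all $t,t'\in[0,T]$ and $x,x'\in G_k$,*

$$
\big\|d(U(t,x),U(t',x))\big\|_s\le\frac CT\big(1+K^{1/s-1}\Lambda^{1/s}\big)|t-t'|, \tag{9}
$$

$$
\big\|d(U(t,x),U(t,x'))\big\|_p\le C(1+K\Lambda)^{1/p}\max\{d(x,x'),\delta\}. \tag{10}
$$

*Proof.* On $[0,T/4]$ the path has speed at most $C/T$ and is $C$-Lipschitz in $x$. It suffices to treat $t\ge T/4$. Write $y=g(x)$ and $\Delta=\Delta(y)$.

If $\Delta(x)\le\frac14$, then $y=x\exp(a)$ has a bounded density by (G3). Otherwise $\Delta>\frac18$. In both cases (G3) gives $\mathbb P(\Delta\le\rho)\le C\rho^k$ for all $\rho$. Integrating over level sets shows that every nonincreasing $\varphi\ge0$ satisfies

$$
\mathbb E\,\varphi(\Delta)\le C\int_0^1\varphi(\rho)\rho^{k-1}d\rho .
$$

For $\delta>0$ we have $\Lambda\ge\int_\delta^{2\delta}\rho^{k-r-1}d\rho\ge c\,\delta^{k-r}$. Hence, for every $\delta$,

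$$
\mathbb E\max\{\Delta,\delta\}^{-r}\le C\Lambda,\qquad\text{and, if } s<\infty,\qquad \mathbb E\,\Delta^{-k(1-1/s)}\le C. \tag{11}
$$

*Slew rate.* At time $t$ the path moves only if $t<\tau<t+w(\Delta)$. Given $a$, this has probability at most $2w(\Delta)/T$, and the speed is then at most $\Theta/w(\Delta)$. For $s<\infty$, (11) gives

$$
\mathbb E|\partial_tU|^s\le\frac CT\,\mathbb E\,w(\Delta)^{1-s}\le\frac{C}{T^s}\big(1+K^{1-s}\Lambda\big).
$$

Minkowski's integral inequality yields (9). For $s=\infty$, the function $w$ is the constant $\frac T4\min\{1,K\}$, and (9) is immediate.

*Amplification.* Put $\ell=\max\{d(x,x'),\delta\}$ and $y'=g(x')$. There is a constant $C_1\ge1$ with $d(y,y')\le C_1\ell$. Let $Z=\max\{\Delta,2C_1\ell\}$. Along a shortest path from $y$ to $y'$, the function $\Delta(\cdot)$ differs from $\Delta$ by at most $Z/2$, so it never exceeds $2Z$. There are three cases.

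- If $\tau\le t$, both runs are at the identity.
- If $\tau\ge t+w(2Z)$, neither run has left, and their distance is at most $C_1\ell$.
- Otherwise $t<\tau<t+w(2Z)$. Given $a$, this has probability at most $CKZ^{p/s}$.

In the third case we claim that the distance is at most $C\ell/Z$. If $Z=2C_1\ell$, this follows from the bounded diameter. If instead $Z=\Delta$, then $\Delta(\cdot)\ge Z/2$ along the path from $y$ to $y'$. There $\|\nabla\log\|\le C/Z$ by (G2). Since $w'(\rho)/w(\rho)\le C/\rho$ almost everywhere, the scalar factor in (8) is also $C/Z$-Lipschitz along the path. The claim follows from (G1).

Combining the cases and using $p-p/s=r$,

$$
\mathbb E\,d\big(U(t,x),U(t,x')\big)^p\le C\ell^p\big(1+K\,\mathbb EZ^{-r}\big).
$$

Since $Z\ge\max\{\Delta,\delta\}$, (11) gives (10). ∎

We now use (8) to connect the steps of a sampled observer. Fix $0<\alpha<1$. For $e=\exp(\vartheta n)$ with $|n|=1$, let

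$$
\chi(e)=\exp(\alpha\sin\vartheta\;n).
$$

The vector $\sin\vartheta\,n$ is the innovation of the complementary filter [15]. By (G1) and (G4), $\chi$ is $\alpha$-Lipschitz on all of $G_k$, and it fixes the identity.

Let $y_j\in G_k$ be the orientation measured at time $jT$. Let $Q(t)\in G_k$ integrate $\omega_m-\hat b$, where the bias estimate $\hat b$ is computed from the sensor data alone. Let $U_j$ be copies of (8) whose random numbers are independent of the sensor data. Starting from $\hat q(0)=x$, define for $0\le t\le T$

$$
\begin{aligned}
e_j&=y_j^{-1}\,\hat q(jT),\\
E_j(t)&=\chi(e_j)\;U_j\big(t,\chi(e_j)^{-1}e_j\big),\\
\hat q(jT+t)&=y_j\,E_j(t)\,Q(jT)^{-1}Q(jT+t).
\end{aligned} \tag{12}
$$

The rotation estimate is $\hat R=R(\hat q)$. Since $E_j(0)=e_j$ and $E_j(T)=\chi(e_j)$, the estimate is continuous at the sample times.

**Theorem 2.** *Let $T>0$, $0<\alpha<1$, $\Lambda(\delta)<\infty$, and $M\ge C$. There is a $K$ such that, for arbitrary sensor data, the observer (12) has slew rate at most $V$ on $[0,\infty)$, where*

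$$
VT\le C\Big(1+\frac{\Lambda(\delta)}{M^r}\Big). \tag{13}
$$

*Any two runs are at distance at most $\alpha^jd(x,x')$ at time $jT$, and for $jT\le t\le(j+1)T$,*

$$
\big\|d\big(\hat q(t;x),\hat q(t;x')\big)\big\|_p\le M\max\{\alpha^jd(x,x'),\delta\}. \tag{14}
$$

*For $\alpha\le\varepsilon_0$ the observer thus meets the hypotheses of Theorem 1 and attains (1) up to a constant.*

*Proof.* At sample times, (12) reduces to

$$
\hat q((j+1)T)=y_j\,\chi\big(y_j^{-1}\hat q(jT)\big)\,Q(jT)^{-1}Q((j+1)T).
$$

By bi-invariance this map is $\alpha$-Lipschitz, which gives the bound at time $jT$. It also shows that $e_j$ depends only on $x$ and the sensor data. We may therefore condition on the data and apply Lemma 2.

The map $e\mapsto\chi(e)^{-1}e$ is $2$-Lipschitz. By (10), the left side of (14) is at most

$$
C_2(1+K\Lambda)^{1/p}\max\{\alpha^jd(x,x'),\delta\}
$$

for a constant $C_2$. For $M\ge2C_2$, choose $K=(M/2C_2)^p/\Lambda$. Then $K\Lambda\ge1$, and (14) follows.

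Within one period, $\hat q\,Q^{-1}$ differs from $U_j$ only by factors on the left and right that are constant in time. Hence (9) bounds the slew rate on each period, and the triangle inequality extends the bound across periods. Our choice of $K$ gives $K^{1/s-1}\Lambda^{1/s}\le C\Lambda/M^r$, which proves (13). Finally, $R(\cdot)$ does not increase distances, so all bounds pass to $\hat R$. ∎

**Corollary 2.** *For any sensor data, and with internal random numbers allowed, an $s$-smooth and $p$-contracting observer on $G_k$ exists if and only if*

$$
\frac kp+\frac1s>1. \tag{15}
$$

*When (15) holds, the contraction rate can be prescribed.*

*Proof.* Condition (15) is equivalent to $r<k$, and hence to $\Lambda(0)<\infty$. A $p$-contracting observer has $L_0(T)\le\varepsilon_0$ for large $T$, so Theorem 1 gives necessity. Theorem 2 with $\delta=0$ and $\alpha=e^{-\lambda T}$ gives $L_0(t)\le(M/\alpha)e^{-\lambda t}$, which proves sufficiency. ∎

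The randomization does not prevent exact estimation.

**Proposition 1.** *Suppose that $y_j=q(jT)$, where $q(t)\in G_k$ is the continuous true orientation, and that the true angular velocity is $\omega_m-b$. If $\hat b\to b$ exponentially, then for every initial estimate, (12) gives $d(\hat q(t),q(t))\to0$ exponentially, almost surely.*

*Proof.* Put $d_j=d(\hat q(jT),q(jT))$ and $\beta_j=\int_{jT}^{(j+1)T}|b-\hat b|\,dt$. During period $j$, the increments $Q(jT)^{-1}Q(t)$ and $q(jT)^{-1}q(t)$ are at distance at most $\beta_j$. Hence $d_{j+1}\le\alpha d_j+\beta_j$, and $d_j$ decays exponentially. Between samples,

$$
d(E_j(t),1)\le\alpha d_j+2(1+\alpha)d_j\le5d_j,
$$

so the error is at most $5d_j+\beta_j$. ∎

**Remark 2.** For continuous exact pose measurements and bounded angular velocity, the observers of [9] provide such a $\hat b$. They also provide convergent position, velocity, and accelerometer bias estimates. They do not use $\hat q$, so (12) can be placed after them to supply a rotation-valued output.

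## IV. MEAN-SQUARE EXAMPLES

No simulations are reported. Instead, Table I evaluates Theorems 1 and 2 for $p=2$, the case raised in [1]. The product $VT$ is held at a sufficiently large constant, and each overshoot entry is both necessary and attainable up to constants as $\delta\to0$.

**TABLE I.** Least mean-square overshoot at resolution $\delta$.

| Initial sign | Correction rate | $r$ | Least $M$ |
|---|---|---|---|
| ignored | bounded, as in (2) | $2$ | $\delta^{-1/2}$ |
| ignored | bounded in $L^4$ | $3/2$ | $\delta^{-1/3}$ |
| ignored | bounded in $L^2$ | $1$ | $\log(1/\delta)$ |
| ignored | bounded in $L^s$, $s<2$ | $<1$ | $1$ |
| may matter | bounded | $2$ | $1$ |

The first row applies to every observer that, like (2), has a bounded correction rate and ignores the initial sign. If such an observer settles by time $T$, then some two runs that start within $\delta$ of each other must separate by at least $c\sqrt{\delta/(VT)}$ in root mean square. To see this, split any pair in (4) into steps of length at most $\delta$.

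The third row shows that limiting only the mean square of the correction rate reduces the penalty to a logarithm, but does not remove it. The last row shows that accepting unwinding removes it altogether.

## V. DISCUSSION

This work determined how far smoothness, contraction, and freedom from unwinding can be combined in an orientation observer. Without unwinding, the attainable moments are those with $1/p+1/s>1$. Outside this region, (1) gives the exact order of the cost.

The results have several limits. They concern the worst case over initial estimates, or outliers of full support, and place no restriction on local performance. The constants are not optimized. For finite $s$, the matching observer may apply rare but very fast corrections, so a hard actuator limit calls for $s=\infty$. White gyroscope noise is covered through $Q$, but white measurement noise fed directly into the correction violates (3) and is not treated. The sharp constant in the logarithmic law at $p=s=2$ remains open.

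## APPENDIX

### Rotations and Quaternions

For a unit vector $n$, let $\exp(\vartheta n)$ be the rotation by $\vartheta$ about $n$ in $G_1$, and the quaternion $(\cos\frac\vartheta2,\,n\sin\frac\vartheta2)$ in $G_3$. For $0\le\vartheta<\Theta$, these are polar coordinates about the identity, with inverse $\log$ and metric

$$
d\vartheta^2+4\sin^2(\vartheta/2)\,|dn|^2 .
$$

Bi-invariance gives $d(xy,x'y')\le d(x,x')+d(y,y')$, and inversion is an isometry. The following facts can be read off the metric.

**(G1)** The map $\exp$ is $1$-Lipschitz. Its radial stretch is $1$, and its tangential stretch is $2|\sin(\vartheta/2)|/\vartheta\le1$.

**(G2)** Where $\Delta(x)>0$, we have $\|\nabla\log x\|=(\vartheta/2)/\sin(\vartheta/2)\le C/\Delta(x)$.

**(G3)** The volume density is proportional to $\sin^2(\vartheta/2)$. Hence $\{\Delta\le\rho\}$ has volume at most $C\rho^k$. On the ball of radius $\Theta/8$, the map $\exp$ is injective and its Jacobian is bounded away from zero.

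**(G4)** The map $\exp(\vartheta n)\mapsto\sin\vartheta\;n$ is the axial vector of the skew part of the rotation matrix, so it is smooth on $G_k$. Its stretches are $|\cos\vartheta|$ and $|\cos(\vartheta/2)|$, so it is $1$-Lipschitz.
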